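# SELECTORS OF SCALARLY MEASURABLE CONVEX MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the separable Banach spaces in which every scalarly measurable multifunction, defined on a complete probability space and with nonempty, bounded, closed and convex values, has a measurable selector. This happens if and only if there is a countable set of functionals on which the support functions of any two disjoint sets of this kind differ. When the condition holds, the usual support function formulas for the set-valued integral and the conditional expectation extend to all such multifunctions that are integrably bounded. When it fails, there is a counterexample on the Lebesgue interval. The condition holds in $\ell_1(c_0)$ and in separable spaces with the point of continuity property. It fails in $c_0(\ell_1)$, $C[0,1]$, $L^1[0,1]$ and in Hagler's space, which contains no copy of $\ell_1$. In particular, a selection problem recorded by Rodríguez has a negative answer.

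*2020 Mathematics Subject Classification.* Primary 28B20; Secondary 46B22, 46G10, 60D05.

*Key words and phrases.* Multifunction, support function, scalar measurability, measurable selector, random set, conditional expectation.

## 1. INTRODUCTION

Random convex sets arising in stochastic optimization, control and mathematical economics are often known through their support functions $\sigma(x^*,F(\omega))=\sup\{(x^*,x):x\in F(\omega)\}$. Their integrals and conditional expectations, on the other hand, are defined through measurable selectors. The link between the two descriptions is the formula
$$E^{\Sigma_0}\sigma(x^*,F)=\sigma(x^*,E^{\Sigma_0}F),$$
which Papageorgiou [12, Proposition 10] establishes for measurable multifunctions in a separable Banach space $X$. Its left side makes sense for bounded $F$ as soon as $F$ is *scalarly measurable*, i.e. $\omega\to\sigma(x^*,F(\omega))$ is measurable for each $x^*\in X^*$. This raises the question whether such an $F$ has any measurable selector.

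The answer is classical, and positive, for weakly compact convex values (Valadier [17], Castaing-Valadier [6]), and for bounded, closed and convex values when $X^*$ is separable. In these cases scalar measurability implies measurability; see also Barbati-Hess [2]. Cascales-Kadets-Rodríguez [4] obtained scalarly measurable selectors for weakly compact values in an arbitrary Banach space, and further positive cases are discussed in [5] and [14]. For closed convex values the question is Problem 2.7 in the list of Rodríguez [14]. For bounded, closed and convex values it is stated as open by Candeloro-Di Piazza-Musiał-Sambucini [3].

Boundedness is needed for the question to be interesting. If $N\subseteq[0,1]$ is not Lebesgue measurable, the lines $\{x\in\mathbb R^2:x_1+\omega x_2=\chi_N(\omega)\}$ form a scalarly measurable multifunction with no measurable selector. But the same phenomenon can occur inside a ball. In $C[0,1]$ let
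$$F(\omega)=\{x:\|x\|\le1,\ x(\omega)=\chi_N(\omega)\}.$$
For a measure $\nu$ we have $\sigma(\nu,F(\omega))=\|\nu\|$ unless $\omega$ is an atom of $\nu$, so $F$ is scalarly measurable. A measurable selector $f$ would make $\chi_N(\omega)=f(\omega)(\omega)$ measurable. So the answer depends on the space.

Our main result (Theorem 7) settles the problem for every separable Banach space. On complete probability spaces, all scalarly measurable multifunctions with nonempty, bounded, closed and convex values in $X$ have measurable selectors if and only if the following holds:

(S) *There is a countable set $D\subseteq X^*$ such that for any two disjoint, nonempty, bounded, closed and convex sets $C,K\subseteq X$, we have $\sigma(x^*,C)\ne\sigma(x^*,K)$ for some $x^*\in D$.*

Section 3 contains the geometry. We show that (S) forces every class of bounded, closed and convex sets having the same support function on a suitable separable subspace of $X^*$ to have a smallest member. This member will supply the selectors. In section 4 we turn examples which defeat one separable subspace of $X^*$ at a time into random sets which defeat every functional almost surely. As a first application, we show that scalar measurability implies measurability, for this class of values, only when $X^*$ is separable. In section 5 we prove the main theorem and extend the formula of [12]. In section 6 we decide (S) for a number of spaces. The resulting class is larger than the union of the spaces with separable dual and those with the Radon-Nikodým property, and it omits some spaces not containing $\ell_1$. We end with an example showing what goes wrong without separability.

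Determining a convex set by countably many slices is the idea behind the slicely countably determined spaces of Avilés-Kadets-Martín-Merí-Shepelska [1]. There the functionals may depend on the set, while in (S) they may not, and the two properties are different. The tree in section 4 is in the spirit of Stegall's construction [16] in nonseparable duals.

## 2. PRELIMINARIES

Except in Proposition 11, $X$ is a real separable Banach space with closed unit ball $B_X$, and $\{v_k\}_{k\ge0}$ is a fixed dense sequence in $X$. By $P_{bfc}(X)$ we denote the nonempty, bounded, closed and convex subsets of $X$. For a nonempty convex set $K$, the separation theorem gives
$$d(x,K)=\sup\{(x^*,x)-\sigma(x^*,K):\|x^*\|\le1\}.\tag{1}$$
We write $\{x^*>c\}$, $\{x^*\le c\}$, etc., for half-spaces of $X$ or of $X^{**}$.

Throughout, $(\Omega,\Sigma,\mu)$ is a complete probability space. A multifunction $F$ with nonempty closed values is *measurable* if $\omega\to d(x,F(\omega))$ is measurable for every $x\in X$. Multifunctions $F,G:\Omega\to P_{bfc}(X)$ are *scalarly equivalent* if for every $x^*\in X^*$ we have $\sigma(x^*,F(\omega))=\sigma(x^*,G(\omega))$ $\mu$-a.e., the null set depending on $x^*$. We call $F$ *integrably bounded* if $F(\omega)\subseteq\beta(\omega)B_X$ with $\beta\in L^1(\Omega)$. The set of integrable a.e. selectors of $F$ is $S^1_F$, and $\int_\Omega F\,d\mu=\{\int_\Omega f\,d\mu:f\in S^1_F\}$. Since $X$ is separable, scalar, Borel and strong measurability coincide for single-valued maps.

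We will use the following known facts. For (a) and (b) see [6, Chapter III]. For (c) see [10, Theorem 5.1] and [12, Proposition 10].

**Theorem 1.** (a) *If $Z$ is a Polish space, the projection on $\Omega$ of a set in $\Sigma\times B(Z)$ belongs to $\Sigma$.*

(b) *A multifunction with nonempty closed values in $X$ is measurable if and only if its graph belongs to $\Sigma\times B(X)$, and if and only if it is the pointwise closure of a sequence of measurable selectors.*

(c) *Let $G:\Omega\to P_{bfc}(X)$ be measurable and integrably bounded, and let $\Sigma_0\subseteq\Sigma$ be a sub-$\sigma$-field. There is an a.e. unique $\Sigma_0$-measurable, closed-valued multifunction $E^{\Sigma_0}G$ whose $\Sigma_0$-measurable integrable selectors form the $L^1$-closure of $\{E^{\Sigma_0}f:f\in S^1_G\}$. For each $x^*\in X^*$, $\sigma(x^*,E^{\Sigma_0}G)=E^{\Sigma_0}\sigma(x^*,G)$ a.e.*

We also need Choquet's lemma [7]: at an extreme point of a compact convex subset of a locally convex space, the open slices containing the point form a base of relative neighborhoods.

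By $I$ we denote $[0,1)$ with the Lebesgue $\sigma$-field and measure. We fix a partition $\{N_k\}_{k\ge0}$ of $I$ into sets of outer measure one, for instance Bernstein sets. No $N_k$ is measurable.

Let $\mathcal Y$ be the family of closed separable subspaces $Y\subseteq X^*$ which are norming, i.e. $\|x\|=\sup\{(y,x):y\in B_Y\}$ for all $x\in X$. Every countable subset of $X^*$ lies in a member of $\mathcal Y$.

Let $Y\in\mathcal Y$. Two sets in $P_{bfc}(X)$ are *$Y$-equivalent* if their support functions agree on $Y$. It suffices that they agree on a dense subset of $Y$. Equivalently, the two sets have the same closure in the topology $w(X,Y)$. We denote the class of $C$ by $[C]_Y$. Since $Y$ is norming, $\sup_{x\in K}\|x\|$ is the same for all $K\in[C]_Y$. The $w(X,Y)$-closure $\widehat C$ of $C$ is the largest member of the class. We set
$$\theta_Y(x,C)=\sup\{d(x,K):K\in[C]_Y\},\qquad k_Y(C)=\bigcap_{K\in[C]_Y}K.$$
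The function $\theta_Y(\cdot,C)$ is finite, convex and $1$-Lipschitz. Its zero set is $k_Y(C)$, which may be empty. If $Y\subseteq Y'$, then $\theta_{Y'}\le\theta_Y$.

In this language, (S) says that for some $Y\in\mathcal Y$, any two $Y$-equivalent sets intersect.

## 3. SETS WITH THE SAME SUPPORT FUNCTION ON A SUBSPACE

In this section $Y\in\mathcal Y$ is fixed, and we drop it from $[C]_Y$ and $\theta_Y$. We first check that equivalence survives slicing.

**Lemma 2.** *If $C\in P_{bfc}(X)$, $y\in Y$, $b<\sigma(y,C)$ and $H=\{y\ge b\}$, then $K\cap H\in[\widehat C\cap H]$ for every $K\in[C]$.*

*Proof.* Since $K$ is $w(X,Y)$-dense in $\widehat C$, the set $K\cap\{y>b\}$ is $w(X,Y)$-dense in $\widehat C\cap\{y>b\}$. The latter set is nonempty, so by convexity it is norm dense in $\widehat C\cap H$. $\square$

**Theorem 3.** *The following are equivalent:*

(a) *any two $Y$-equivalent sets in $P_{bfc}(X)$ intersect;*

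(b) *$\inf_{x\in X}\theta(x,C)=0$ for every $C\in P_{bfc}(X)$;*

(c) *for every $C\in P_{bfc}(X)$, the set $k_Y(C)$ is nonempty and $Y$-equivalent to $C$.*

*Proof.* Clearly (c) implies (a).

(b) $\Rightarrow$ (c). For $\varepsilon>0$ consider the closed convex set
$$L_\varepsilon=\{x\in\widehat C:\theta(x,C)\le\varepsilon\}.$$
We claim that $L_\varepsilon\in[C]$. Let $y,b,H$ be as in Lemma 2 and put $C'=\widehat C\cap H$. By that lemma, $\theta(\cdot,C)\le\theta(\cdot,C')$. Choose $x$ with $\theta(x,C')<\varepsilon/2$, and then $x'\in C'$ with $\|x-x'\|<\varepsilon/2$. We get $x'\in L_\varepsilon$ and $(y,x')\ge b$. Since $y$ and $b<\sigma(y,C)$ were arbitrary, the claim follows.

Thus $L_{\varepsilon/2}$ is itself one of the sets in the definition of $\theta(\cdot,C)$, and so $d(x,L_{\varepsilon/2})\le\varepsilon$ for $x\in L_\varepsilon$. Starting from any $x_0\in L_\varepsilon$, we can therefore choose $x_n\in L_{2^{-n}\varepsilon}$ with $\|x_{n+1}-x_n\|\le2^{1-n}\varepsilon$. The limit lies in $k_Y(C)$, within $4\varepsilon$ of $x_0$. Hence $\sigma(y,k_Y(C))\ge\sigma(y,C)-4\varepsilon\|y\|$ for all $y\in Y$, and (c) follows.

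(a) $\Rightarrow$ (b). Suppose that (a) holds and (b) fails. After scaling, there are $C\subseteq B_X$ and $\delta>0$ with $\theta(x,C)>\delta$ for all $x\in X$. We will construct two disjoint $Y$-equivalent sets.

*Step 1.* Let $K,K'\in[C]$. By Lemma 2 and (a), $K\cap K'\cap H\neq\emptyset$ for every $H$ as in that lemma. So $K\cap K'\in[C]$. We can therefore choose a decreasing sequence $K_n\in[C]$ with $d(v_k,K_n)>\delta$ for $k\le n$. Then
$$\lim_n d(x,K_n)\ge\delta\quad\text{for all }x\in X.\tag{2}$$

Let a bar denote $w^*$-closure in $X^{**}$, and put $M=\bigcap_{K\in[C]}\overline K$. This is the intersection of a downward directed family of $w^*$-compact convex sets. By (1),
$$\|\xi-x\|>\delta\quad\text{for all }\xi\in M,\ x\in X.\tag{3}$$
If $x\in\widehat C$, each $\overline K$ contains a point which agrees with $x$ on $Y$. By compactness, so does $M$.

*Step 2.* We claim the following: *if $K\in[C]$, $\xi\in M$ and $V$ is a $w^*$-open neighborhood of $\xi$, then there exist $x\in K\cap V$ and $\xi'\in M\cap V$ which agree on $Y$.*

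The pairs $(x,\xi')\in K\times M$ which agree on $Y$ form a convex set, and the claim says that its $w^*$-closure contains $(\xi,\xi)$. By the Krein-Milman theorem we may thus assume that $\xi$ is an extreme point of $M$. Choquet's lemma gives $x^*\in X^*$ and $c<(x^*,\xi)$ with $M\cap\{x^*\ge c\}\subseteq V$. By compactness there is $K'\in[C]$ with $K'\subseteq K$ and
$$\overline{K'}\cap\{x^*\ge c\}\subseteq V.$$

The set $K'\cap\{x^*\le c\}$ is not in $[C]$, because $\xi$ is not in its $w^*$-closure. Hence there are $y\in Y$ and $b<\sigma(y,C)$ with $K'\cap\{y>b\}\subseteq\{x^*>c\}$. Take $x\in K'\cap\{y>b\}$, and take $\xi'\in M$ agreeing with $x$ on $Y$. Both points lie in $\overline{K'}\cap\{y>b\}$, which is contained in $\{x^*\ge c\}$. So both lie in $V$, as claimed.

*Step 3.* Let $\{y_n\}_{n\ge1}$ be dense in $B_Y$, and put $\eta=\delta/8$ and $\eta_n=2^{-n}\eta$. Choose integers $0\le m(n)<n$ for $n\ge1$, so that each value $m\ge0$ is taken for infinitely many even and infinitely many odd $n$. Start with $x_0\in C$ and $\xi_0\in M$ which agree on $Y$. We define $x_n\in K_n$, $\xi_n\in M$ and $z_n\in X^*$ for $n\ge1$ by induction.

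Let $E_n=\operatorname{span}\{x_j,\xi_j:j<n\}\subseteq X^{**}$. Choose a finite set $\Phi_n\subseteq B_{X^*}$ with $\|e\|\le2\max_{x^*\in\Phi_n}|(x^*,e)|$ for $e\in E_n$. By Step 2 there are $x_n\in K_n$ and $\xi_n\in M$, agreeing on $Y$, each of which differs from $\xi_{m(n)}$ by less than $\eta_n$ on every functional in
$$\Phi_n\cup\{y_1,\dots,y_n\}\cup\{2^jz_j:1\le j<n\}.\tag{4}$$

If $x_n\in E_n$, then $\|x_n-\xi_{m(n)}\|\le2\eta_n$. If $\xi_n-x_n\in E_n$, then $\|\xi_n-x_n\|\le4\eta_n$. Both are excluded by (3).

Now suppose that $x_n=e+t\xi_n$ with $e\in E_n$ and $t\in\mathbb R$. Then $t\ne1$, and $(1-t)x_n$ agrees on $Y$ with an element of $\operatorname{span}\{x_j:j<n\}$. Since $Y$ separates the points of $X$, we get $x_n\in E_n$, a contradiction. So $x_n\notin E_n+\mathbb R\xi_n$, and we can choose $z_n\in X^*$ vanishing on $E_n+\mathbb R\xi_n$ with $(z_n,x_n)=1$. This completes the induction.

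Fix $j\ge1$. We have $(z_j,\xi_n)=0$ for $n\le j$ and $(z_j,x_n)=0$ for $n<j$. For $n>j$, induction based on (4) shows that $|(z_j,\xi_n)|$ and $|(z_j,x_n)|$ are at most $2^{-j}(\eta_{j+1}+\dots+\eta_n)$. Therefore
$$(z_j,x_j)=1,\qquad|(z_j,x_n)|\le\eta_j\quad(n\ne j).\tag{5}$$

*Step 4.* Let $A$ and $A'$ be the closed convex hulls of the $x_n$, $n\ge1$, with $n$ even and with $n$ odd, respectively. By (4), each $x_m$ is the $w(X,Y)$-limit of a subsequence of the even terms and of a subsequence of the odd terms. So $A$ and $A'$ are $Y$-equivalent, and by (a) there is $x\in A\cap A'$.

Since $x\in A'$, (5) gives $(z_j,x)\le\eta_j$ for even $j$. Write $x=\lim_iw_i$, where $w_i=\sum_na_n^ix_n$ is a finite convex combination of even terms. By (5), $(z_j,w_i)\ge a_j^i-\eta_j$, and so $\limsup_ia_j^i\le2\eta_j$. Hence for every $p$,
$$\limsup_i\sum_{j<p}a_j^i\le2\eta.$$
Moving these weights to $x_p$ changes $w_i$ by at most twice their sum and produces a point of $K_p$. Thus $d(x,K_p)\le4\eta=\delta/2$ for all $p$, which contradicts (2). $\square$

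## 4. SCALARLY EQUIVALENT RANDOM SETS

If (S) fails, then each $Y\in\mathcal Y$ is defeated by sets which depend on $Y$. A counterexample to the selection problem must deal with all functionals at once. The next result provides the passage.

**Proposition 4.** *Suppose that for every $Y\in\mathcal Y$ we are given pairwise $Y$-equivalent sets $K_k^Y\in P_{bfc}(X)$, $k\ge0$, contained in $B_X$. Then there are pairwise scalarly equivalent, measurable multifunctions $G_k:I\to P_{bfc}(X)$, with values contained in $B_X$, such that*
$$d(x,G_k(\omega))\ge\inf_{Y\in\mathcal Y}d(x,K_k^Y)\quad\text{for all }x\in X,\ k\ge0,\ \omega\in I.\tag{6}$$
*If $0\in K_0^Y$ for all $Y$, we can also have $0\in G_0(\omega)$ for all $\omega$.*

*Proof.* Call $\mathcal A\subseteq\mathcal Y$ *large* if every member of $\mathcal Y$ is contained in a member of $\mathcal A$, and *small* otherwise. Countably many members of $\mathcal Y$ lie in a single one, so a countable union of small sets is small. In particular, a map from a large set into $X$ can be restricted to a large subset on which its range has arbitrarily small diameter.

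*Step 1.* Let $\mathcal A$ be large, $j,k\ge0$, $a\in X$ and $\varepsilon>0$. Suppose that $d(a,K_j^Y)\le\varepsilon$ for all $Y\in\mathcal A$. We show that there are $z_1,\dots,z_r\in B_X$ such that
$$\Big\|a-\frac1r\sum_{s=1}^rz_s\Big\|<2\varepsilon\quad\text{and}\quad\{Y\in\mathcal A:d(z_s,K_k^Y)<\varepsilon/4\}\text{ is large for each }s.\tag{7}$$

Let $Z$ be the set of $z\in X$ such that $\{Y\in\mathcal A:d(z,K_k^Y)<\eta\}$ is large for every $\eta>0$. Then $Z\subseteq B_X$. Each point outside $Z$ is the center of an open ball which meets $K_k^Y$ only for a small set of $Y\in\mathcal A$, and countably many such balls cover $X\setminus Z$. Hence
$$\mathcal A'=\{Y\in\mathcal A:K_k^Y\subseteq Z\}$$
is large. Given $x^*\in B_{X^*}$, choose $Y\in\mathcal A'$ containing $x^*$. Then
$$\sigma(x^*,Z)\ge\sigma(x^*,K_k^Y)=\sigma(x^*,K_j^Y)\ge(x^*,a)-\varepsilon.$$
By (1), $d(a,\operatorname{conv}Z)\le\varepsilon$. Taking rational weights and allowing repetitions, we obtain (7).

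*Step 2.* Choose pairs $(m(n),k(n))$, $n\ge1$, with $0\le m(n)<n$, so that every pair of nonnegative integers occurs infinitely often. Put $k(0)=0$.

We build a finitely branching tree. A node $t$ of level $n$ will carry a large set $\mathcal A_t$ and maps $p_0^t,\dots,p_n^t:\mathcal A_t\to B_X$ such that
$$p_m^t(Y)\in K_{k(m)}^Y,\qquad\operatorname{diam}p_m^t(\mathcal A_t)\le2^{-n}\qquad(0\le m\le n).\tag{8}$$
For a successor $s$ of $t$ we will have $\mathcal A_s\subseteq\mathcal A_t$, and $p_m^s$ will be the restriction of $p_m^t$ for $m\le n$.

At the root choose $p_0(Y)\in K_0^Y$ and restrict to a large set on which (8) holds. If $0\in K_0^Y$ for all $Y$, take $p_0=0$.

Let $t$ have level $n-1$. Put $\varepsilon=2^{1-n}$ and pick $a_t$ in the range of $p^t_{m(n)}$. Apply Step 1 to $\mathcal A_t$ and $a_t$, with $j=k(m(n))$ and $k=k(n)$. Give $t$ one successor $s$ for each of the resulting points $z_s$. On the large set in (7), choose $p_n^s(Y)\in K^Y_{k(n)}$ within $\varepsilon/4$ of $z_s$. Then pass to a large subset $\mathcal A_s$ on which the earlier maps have ranges of diameter at most $2^{-n}$. This gives (8) for $s$.

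*Step 3.* Assign $I$ to the root, and divide the interval of each node into equal half-open intervals, one for each successor. Every $\omega\in I$ then determines a branch $\{t_n(\omega)\}_{n\ge0}$. By (8), the closures of the ranges of $p_m^{t_n(\omega)}$, $n\ge m$, decrease to a single point $x_m(\omega)\in B_X$. The map $x_m(\cdot)$ is a uniform limit of step functions. Put
$$G_k(\omega)=\overline{\operatorname{conv}}\{x_m(\omega):k(m)=k\}.$$
These multifunctions are measurable, and $0\in G_0(\omega)$ if $p_0=0$.

Choose $Y_n\in\mathcal A_{t_n(\omega)}$. A finite convex combination of the points $x_m(\omega)$ with $k(m)=k$ is the limit of the same combinations of the points $p_m^{t_n(\omega)}(Y_n)$. Those combinations lie in $K_k^{Y_n}$, which proves (6).

Finally fix $x^*\in B_{X^*}$, integers $m,k\ge0$ and $0<\eta<1$. Consider an $n$ with $(m(n),k(n))=(m,k)$ and a node $t$ of level $n-1$. Let $\bar z$ be the average of the points $z_s$ over the successors of $t$. Call $s$ *good* if $(x^*,z_s)\ge(x^*,\bar z)-\eta$. These numbers lie in $[-1,1]$, so the proportion $q$ of good successors satisfies $(1-q)\eta\le2q$. Hence $q\ge\eta/3$.

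Let $\omega$ lie in the interval of a good successor $s$, and let $\varepsilon=2^{1-n}$. Then
$$\|x_n(\omega)-z_s\|\le\varepsilon/4,\qquad\|\bar z-a_t\|<2\varepsilon,\qquad\|a_t-x_m(\omega)\|\le\varepsilon,$$
and so
$$(x^*,x_n(\omega))\ge(x^*,x_m(\omega))-\eta-2^{3-n}.$$
There are infinitely many such $n$. At each of them a good successor is chosen with conditional probability at least $\eta/3$, given the earlier levels. So almost every branch passes through infinitely many good successors. Therefore $\sigma(x^*,G_k(\omega))\ge(x^*,x_m(\omega))-\eta$ a.e. Letting $\eta\downarrow0$ along a sequence and varying $m$, we conclude that
$$\sigma(x^*,G_k(\omega))=\sup_m(x^*,x_m(\omega))\quad\text{a.e.}$$
The right side does not depend on $k$. $\square$

As a first consequence, we find the spaces in which support functions identify a random set.

**Theorem 5.** *The following are equivalent:*

(a) *$X^*$ is separable;*

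(b) *on every complete probability space, every scalarly measurable $P_{bfc}(X)$-valued multifunction is measurable;*

(c) *on every complete probability space, scalarly equivalent, measurable $P_{bfc}(X)$-valued multifunctions coincide a.e.*

*If (a) fails, then (b) and (c) fail on $I$.*

*Proof.* If $X^*$ is separable, the supremum in (1) may be taken over a fixed countable set. This gives (b) and (c).

Suppose that $X^*$ is not separable and let $Y\in\mathcal Y$. Choose $\zeta\in X^{**}$ of norm one vanishing on $Y$, and $z\in B_{X^*}$ with $(z,\zeta)>1/2$. Put
$$P_Y=B_X\cap\{z\ge1/2\},\qquad Q_Y=\overline{\operatorname{conv}}(P_Y\cup\{0\}).\tag{9}$$
By Goldstine's theorem, $\zeta$ is in the $w^*$-closure of $P_Y$. So $0$ is in the $w(X,Y)$-closure of $P_Y$, and the two sets in (9) are $Y$-equivalent.

Apply Proposition 4 with $K_0^Y=Q_Y$ and $K_k^Y=P_Y$ for $k\ge1$. We obtain scalarly equivalent $G_0,G_1$ with $0\in G_0(\omega)$ and $d(0,G_1(\omega))\ge1/2$ for all $\omega$. So (c) fails. The multifunction equal to $G_0$ on $N_0$ and to $G_1$ elsewhere is scalarly equivalent to $G_0$, hence scalarly measurable. It contains $0$ exactly on $N_0$, so (b) fails. $\square$

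*Remark.* The implications from (a) are classical. The converse shows that, when $X^*$ is not separable, an identity between support functions which holds a.e. for each $x^*$ separately does not imply an identity between random sets.

## 5. EXISTENCE OF MEASURABLE SELECTORS

By Theorem 5, a scalarly measurable $F$ need not be measurable. The part of $F(\omega)$ which is forced by the values of its support function on $Y$ behaves better.

**Proposition 6.** *If $Y\in\mathcal Y$ satisfies the conditions of Theorem 3 and $F:\Omega\to P_{bfc}(X)$ is scalarly measurable, then $\omega\to k_Y(F(\omega))$ is measurable.*

*Proof.* Let $D$ be a countable dense subset of $Y$. The set
$$R=\Big\{(\omega,\{x_j\})\in\Omega\times X^{\mathbb N}:\sup_j\|x_j\|<\infty,\ \sup_j(y,x_j)=\sigma(y,F(\omega))\text{ for all }y\in D\Big\}$$
belongs to $\Sigma\times B(X^{\mathbb N})$. The members of $[F(\omega)]_Y$ are exactly the closed convex hulls of the sequences in the $\omega$-section of $R$.

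For fixed $x$, the function $\{x_j\}\to d(x,\operatorname{conv}\{x_j\})$ is Borel, being an infimum over rational convex combinations. The set $\{\omega:\theta_Y(x,F(\omega))>t\}$ is the projection of the part of $R$ where this function exceeds $t$. By Theorem 1(a), it belongs to $\Sigma$.

Thus $\theta_Y(x,F(\omega))$ is measurable in $\omega$ and continuous in $x$, hence jointly measurable. Its zero set is the graph of $k_Y(F(\cdot))$, whose values are nonempty and closed. Now apply Theorem 1(b). $\square$

We can now prove the main result.

**Theorem 7.** *For a separable Banach space $X$ the following are equivalent:*

(a) *$X$ satisfies* (S);

(b) *on every complete probability space, every scalarly measurable $F:\Omega\to P_{bfc}(X)$ has a measurable selector;*

(c) *there is a map $\psi:P_{bfc}(X)\to X$ with $\psi(C)\in C$ for all $C$, such that $\psi\circ F$ is measurable for every $F$ as in* (b);

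(d) *for every $F$ as in* (b) *there is a measurable $F_0:\Omega\to P_{bfc}(X)$, scalarly equivalent to $F$, such that $F_0(\omega)\subseteq F(\omega)$ for all $\omega$ and every measurable selector of $F$ lies in $F_0$ a.e.;*

(e) *for every scalarly measurable $F:I\to P_{bfc}(X)$ with values contained in $B_X$, and every $\varepsilon>0$, there is a measurable $f:I\to X$ with $d(f(\omega),F(\omega))\le\varepsilon$ a.e.*

*Proof.* Each of (c) and (d) implies (b), and (b) implies (e).

(a) $\Rightarrow$ (c). Let $Y\in\mathcal Y$ satisfy the conditions of Theorem 3. By the Kuratowski-Ryll-Nardzewski theorem [11, Theorem 12.13], there is a map $s$ which selects a point from each nonempty closed subset of $X$ and is Borel for the Effros structure. Put $\psi(C)=s(k_Y(C))$ and use Proposition 6.

(a) $\Rightarrow$ (d). Let $\mathcal S$ be the set of measurable selectors of $F$, which is nonempty by (c). An essential infimum is attained along a countable subfamily. So there is a sequence $g_n\in\mathcal S$ such that for every $k$,
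$$\inf_n\|v_k-g_n(\omega)\|=\operatorname*{ess\,inf}_{g\in\mathcal S}\|v_k-g(\omega)\|\quad\text{a.e.}$$
Put $F_0(\omega)=\overline{\operatorname{conv}}\{g_n(\omega)\}\subseteq F(\omega)$. If $g\in\mathcal S$, then a.e. we have $d(v_k,F_0(\omega))\le\|v_k-g(\omega)\|$ for all $k$. By density, $g(\omega)\in F_0(\omega)$ a.e.

Given $x^*\in X^*$, choose $Y'\in\mathcal Y$ containing $Y$ and $x^*$. Condition (a) of Theorem 3 holds for $Y'$ as well. By Proposition 6 and Theorem 1(b), $k_{Y'}(F(\cdot))$ is the closure of a sequence in $\mathcal S$. So it is contained in $F_0$ a.e. Therefore
$$\sigma(x^*,F(\omega))=\sigma(x^*,k_{Y'}(F(\omega)))\le\sigma(x^*,F_0(\omega))\le\sigma(x^*,F(\omega))\quad\text{a.e.}$$

(e) $\Rightarrow$ (a). Suppose that (S) fails. We first show that there is $\delta>0$ such that every $Y\in\mathcal Y$ admits a set $C_Y\in P_{bfc}(X)$ with
$$C_Y\subseteq B_X,\qquad\inf_x\theta_Y(x,C_Y)>\delta.$$
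Otherwise, for each $n$ there is $Y_n\in\mathcal Y$ with $\inf_x\theta_{Y_n}(x,C)\le1/n$ for all $C\subseteq B_X$. A member of $\mathcal Y$ containing all the $Y_n$ would satisfy Theorem 3(b), and then (S) would hold.

Choose $K_k^Y\in[C_Y]_Y$ with $d(v_k,K_k^Y)>\delta$. Proposition 4 gives scalarly equivalent, measurable multifunctions $G_k$ with values contained in $B_X$ and
$$d(v_k,G_k(\omega))\ge\delta\quad\text{for all }k\text{ and }\omega.$$
Define $F(\omega)=G_k(\omega)$ for $\omega\in N_k$. For each $x^*$, all the functions $\sigma(x^*,G_k(\cdot))$ coincide off one null set. So $F$ is scalarly measurable.

Let $f:I\to X$ be measurable. For some $k$, the set $\{\omega:\|f(\omega)-v_k\|<\delta/2\}$ has positive measure. Its intersection with $N_k$ is not a null set, and on that intersection $d(f(\omega),F(\omega))>\delta/2$. So (e) fails. $\square$

*Remark.* A map as in (c) is a set selector in the terminology of [5] and [14]. Thus, in a separable space, the existence of selectors for the individual multifunctions already implies the existence of one rule which serves them all.

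The theorem also gives the exact range of validity of the support function formulas.

**Corollary 8.** *Let $X$ satisfy* (S), *and let $F:\Omega\to P_{bfc}(X)$ be scalarly measurable and integrably bounded. Then all the conclusions of Theorem* 1(c) *hold with $F$ in place of $G$. In particular, for every $x^*\in X^*$,*
$$\sigma(x^*,E^{\Sigma_0}F)=E^{\Sigma_0}\sigma(x^*,F)\ \text{ a.e.},\qquad\sigma\Big(x^*,\int_\Omega F\,d\mu\Big)=\int_\Omega\sigma(x^*,F(\omega))\,d\mu(\omega).$$
*If $X$ does not satisfy* (S), *there is a scalarly measurable $F:I\to P_{bfc}(X)$, with values contained in $B_X$, whose integral is empty.*

*Proof.* With $F_0$ as in Theorem 7(d), we have $S^1_F=S^1_{F_0}$, and the two multifunctions are scalarly equivalent. Apply Theorem 1(c) to $F_0$. The formula for the integral is the case of the trivial $\sigma$-field. The last assertion follows from Theorem 7(e). $\square$

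## 6. THE SELECTION PROPERTY IN CONCRETE SPACES

Condition (S) is an isomorphic invariant and passes to closed subspaces. It holds when $X^*$ is separable.

Recall that $X$ has the *point of continuity property* if every nonempty bounded set has nonempty, relatively weakly open subsets of arbitrarily small diameter. The Radon-Nikodým property implies it.

**Proposition 9.** *Condition* (S) *holds*

(a) *in every separable space with the point of continuity property;*

(b) *in $\ell_1(E)$, whenever $E^*$ is separable.*

*Proof.* We verify Theorem 3(b), for which we may assume $C\subseteq B_X$.

(a) Fix $n\ge1$. By transfinite induction choose sets $U_\alpha$, each a finite intersection of open half-spaces, so that $U_\alpha$ meets
$$R_\alpha=B_X\setminus\bigcup_{\beta<\alpha}U_\beta$$
in a nonempty set of diameter at most $1/n$. The closed sets $R_\alpha$ decrease strictly. By separability they become empty at a countable ordinal. Let $Y\in\mathcal Y$ contain all the functionals used, for all $n$.

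Given $C$ and $n$, let $\alpha$ be the first index with $U_\alpha\cap\widehat C\ne\emptyset$. Then $\widehat C\subseteq R_\alpha$, so $U_\alpha\cap\widehat C$ has diameter at most $1/n$. Every $K\in[C]_Y$ meets this set. Hence $\theta_Y(x,C)\le1/n$ at each of its points.

(b) Take $Y=c_0(E^*)$, and let $\pi_p$ be the projection on the first $p$ coordinates. Put $r=\sup_{x\in C}\|x\|$. Given $\varepsilon>0$, choose $x\in C$ and $p$ with $\|\pi_px\|>r-\varepsilon$.

If $K\in[C]_Y$, then $\pi_pK$ and $\pi_pC$ have the same support function. So some $w\in K$ satisfies $\|\pi_pw-\pi_px\|<\varepsilon$. Since $\|w\|\le r$, we get $\|w-\pi_pw\|<2\varepsilon$. Also $\|x-\pi_px\|<\varepsilon$. Thus $\|w-x\|<4\varepsilon$, and $\theta_Y(x,C)\le4\varepsilon$. $\square$

*Remark.* The exhaustion in (a) is a standard device; see Ghoussoub-Maurey [8]. We claim no novelty for the existence of selectors in separable spaces with the Radon-Nikodým property (cf. [5], [14]). The space $\ell_1(c_0)$ has neither a separable dual nor the point of continuity property.

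For the negative results we recall Hagler's space $JH$ [9]. A family of segments of the dyadic tree is *admissible* if they are pairwise disjoint, start at a common level and end at a common level. The space $JH$ is the completion of the finitely supported functions on the tree under the norm
$$\|x\|=\sup\sum_i\Big|\sum_{t\in S_i}x(t)\Big|,$$
the supremum being over admissible families $\{S_i\}$. Hagler proved that it contains no copy of $\ell_1$.

**Proposition 10.** (a) *For separable $E$, the space $c_0(E)$ satisfies* (S) *if and only if $E^*$ is separable.*

(b) *For a compact metric space $T$, the space $C(T)$ satisfies* (S) *if and only if $T$ is countable.*

(c) *The spaces $L^1[0,1]$ and $JH$ do not satisfy* (S).

*Proof.* (a) If $E^*$ is separable, so is $c_0(E)^*=\ell_1(E^*)$. Suppose that it is not, and let $Y\in\mathcal Y$ be a subspace of $\ell_1(E^*)$. All coordinates of elements of $Y$ lie in one separable norming subspace $Y_0\subseteq E^*$. Let $P,Q\subseteq B_E$ be the sets (9) for $Y_0$, and put
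$$K_n=\{x\in c_0(E):x_j\in Q\text{ for all }j,\ x_n\in P\}.$$
For $y\in Y$ we have $\sigma(y,K_n)=\sum_j\sigma(y_j,Q)$, so the $K_n$ are $Y$-equivalent. They have no common point, since $\|x_n\|\ge1/2$ on $K_n$. So Theorem 3(c) fails for every $Y$.

(b) If $T$ is countable, then $C(T)^*$ is separable. If not, $C(T)$ contains an isomorphic copy of every separable Banach space, and in particular of $c_0(\ell_1)$.

(c) Let $D\subseteq L^\infty[0,1]$ be countable. Enumerate as $\{B_i\}$ the sets $\{t:y(t)>q\}$ of positive measure, with $y\in D$ and $q$ rational. By Baire's theorem in the measure algebra, there is a set $A$ such that both $A$ and its complement meet each $B_i$ in positive measure. The probability densities supported in $A$ and those supported in its complement form two disjoint members of $P_{bfc}(L^1)$. Both have support function $\operatorname{ess\,sup}y$ at every $y\in D$. So $L^1[0,1]$ fails (S).

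Now let $X=JH$. We write $e_t$ for the unit vectors, $|t|$ for the level of a node, and $\gamma(n)$ for the node of level $n$ on a branch $\gamma$. We claim that for $x^*\in X^*$ and $\varepsilon>0$, only finitely many branches satisfy $\limsup_n|(x^*,e_{\gamma(n)})|>\varepsilon$.

Otherwise there are such branches $\gamma_i\ne\gamma$ converging to a branch $\gamma$. Let $l_i$ be the last level at which $\gamma_i$ agrees with $\gamma$. After passing to a subsequence, choose $t_i\in\gamma_i$ with
$$l_i<|t_i|<l_{i+1},\qquad|(x^*,e_{t_i})|>\varepsilon.$$
The nodes $t_i$ are pairwise incomparable. Consider an admissible family starting at level $l$. It misses the $t_i$ with $|t_i|<l$. The $t_i$ with $l_i\ge l$ can only be met by the segment starting at $\gamma(l)$, which contains at most one of them. At most one index $i$ remains. Hence $\|\sum_{i\le r}\pm e_{t_i}\|\le2$ for all $r$ and all signs. This gives $r\varepsilon\le2\|x^*\|$ for all $r$, which is absurd.

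So for a countable set $D\subseteq X^*$, there is a branch $\gamma$ with $(y,e_{\gamma(n)})\to0$ for all $y\in D$. For $c\in\{0,1\}$, let $A_c$ be the convex set of finite sums $\sum_na_ne_{\gamma(n)}$ such that all partial sums of $\{a_n\}$ lie in $[0,1]$ and $\sum_na_n=c$. At most one segment of an admissible family meets $\gamma$, so $A_c\subseteq B_X$.

If $x\in A_0$, then $x+e_{\gamma(n)}\in A_1$ for large $n$. If $x\in A_1$, then $x-e_{\gamma(n)}\in A_0$ for large $n$. So the support functions of $A_0$ and $A_1$ agree on $D$. Their closures are disjoint, because summation along $\gamma$ is a continuous functional equal to $c$ on $A_c$. $\square$

*Remark.* Thus $\ell_1(c_0)$ satisfies (S), while $c_0(\ell_1)$ does not. Separable spaces not containing $\ell_1$ are slicely countably determined [1], so $JH$ shows that this property does not imply (S).

We do not characterize the nonseparable spaces in which selectors always exist. Our last result shows that there the weak compactness in the theorem of [4] cannot be replaced by the Radon-Nikodým property or by the Asplund property.

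**Proposition 11.** *Let $E$ be a Banach space and $X=\ell_2(I,E)\oplus\ell_2$, where the first summand is the $\ell_2$-sum of copies of $E$ indexed by the set $I$. Every scalarly measurable $F:I\to P_{bfc}(X)$ has a scalarly measurable selector if and only if $E$ is reflexive.*

*Proof.* If $E$ is reflexive, the values are weakly compact and the theorem of [4] applies.

Otherwise, by Singer [15] and Pełczyński [13], there are a bounded basic sequence $\{u_n\}$ in $E$ and $u^*\in E^*$ with $(u^*,u_n)=1$ for all $n$. Let $u_n^\omega$ be the copy of $u_n$ in the coordinate $\omega$. Put
$$q=\{2^{-j}\}_{j\ge1},\qquad Q=\{z\in\ell_2:0\le z_j\le2^{-j}\text{ for all }j\},$$
and choose a dense sequence $\{w_n\}$ of finitely supported elements of $Q$. Set $w_n(\omega)=w_n$ for $\omega\in N_0$ and $w_n(\omega)=q-w_n$ otherwise. Define
$$F(\omega)=\overline{\operatorname{conv}}\{(u_n^\omega,w_n(\omega)):n\ge1\}.$$
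A functional on $\ell_2(I,E)$ has countable support. So for $x^*=(v^*,z^*)$ we have $\sigma(x^*,F(\omega))=\sigma(z^*,Q)$ for all but countably many $\omega$. Thus $F$ is scalarly measurable.

Suppose that convex combinations of the generators of $F(\omega)$ converge. Since $\{u_n\}$ is basic, their weights converge coordinatewise to some $a_n\ge0$, and the first component of the limit is $\sum_na_nu_n^\omega$. Applying $u^*$ gives $\sum_na_n=1$. So the weights converge in $\ell_1$, and the second component of the limit is $z=\sum_na_nw_n(\omega)$.

By dominated convergence, $2^jz_j\to0$ if $\omega\in N_0$, and $2^jz_j\to1$ otherwise. The second component of a scalarly measurable selector would therefore make $N_0$ measurable, which it is not. $\square$

*Remark.* For $E=\ell_1$ the space $X$ has the Radon-Nikodým property. For $E=c_0$ it is a weakly compactly generated Asplund space.
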